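# Certified Error Correction in Learning from Log-Concave Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear classification when an adversary has tampered with the training set. Call a distribution on $\mathbb R^d$ *$k$-regular* if its density is at most a sum of $k$ log-concave densities. This covers every mixture of $k$ log-concave densities, whatever their weights, means and covariances. Suppose that the labels are arbitrary and that an $\eta$-fraction of the examples has been replaced. We give an algorithm that runs in time $d^{\mathrm{poly}(k/\epsilon)}$ and has error at most $\mathrm{opt}+2\eta+\epsilon$, where $\mathrm{opt}$ is the error of the best halfspace. It assumes no margin, no separation between components and no bound on condition numbers. It also reports a bound on its own excess error that is valid for every distribution. The main step is a sum-of-squares certificate of anti-concentration, of dimension-free degree, for *every* log-concave distribution. The certificate also gives polynomial-time list-decodable second-moment estimation and linear regression with arbitrary log-concave inliers.

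## 1. Introduction

A small amount of adversarial noise makes halfspaces hard to learn. Finding a halfspace slightly better than chance is NP-hard even on almost separable data (Guruswami and Raghavendra, 2006). Under an average-case assumption, the hardness persists for arbitrary output classifiers and for data with an inverse-polynomial margin (Daniely, 2016). An efficient learner that withstands a constant rate of errors must therefore use some regularity of the data.

Laxman, Mittal and Venkatesan (2013) posed this as the problem of *error correction in learning*. Their synthetic test case consists of two truncated Gaussian clouds of varying relative mass, and they leave attribute noise as an open direction. The standard regularity assumption in robust learning, that the whole distribution is log-concave, excludes such data.

In this paper we treat data made of any fixed number of log-concave clouds, with arbitrary shapes and positions. The clouds may be truncated arbitrarily, provided a constant fraction of their mass remains. The adversary may alter both labels and attributes. We obtain error $\mathrm{opt}+2\eta+\epsilon$ in time polynomial in the dimension (Theorem 10).

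The difficulty already appears with two clouds. One of them may be exponentially thin in an unknown direction, with the target hyperplane running inside it. The learner then has to find that direction, while the second cloud conceals it from the covariance matrix. Semidefinite programs can search for thin directions. To trust their answers, one needs a sum-of-squares proof that a log-concave cloud has no spurious ones, that is, that it puts little mass on every slab much thinner than its own width. This property is called *certifiable anti-concentration*. It is the distributional hypothesis of a line of work on list-decodable learning, and it has been established only for special families.

We prove it for all log-concave distributions (Theorem 6). We condition on a noisy observation of the point and write the posterior as an optimal transport of a Gaussian. Gaussian integration by parts then bounds the mass of a slab, unless a diagonal entry of the transport Hessian is small. Two Poincaré inequalities show that this is rare. Both are quadratic inequalities, so they convert directly into sums of squares.

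Our algorithm, `FrameSDP`, first computes a short list of ellipsoids, called *frames*, so that every cloud is matched by some frame. It then minimizes the training error over the intersection of semidefinite relaxations, one for each frame. It never has to decide which frames are correct or which cloud a point came from.

**Related Work:** With only a margin $\gamma$, the algorithm of Long and Servedio (2011) tolerates a noise rate of order $\gamma\sqrt{\log(1/\gamma)}$. For a single log-concave distribution, Kalai et al. (2008) obtain error $\mathrm{opt}+\epsilon$ in polynomial time for fixed $\epsilon$. Awasthi et al. (2017) and Zheng (2026) obtain $O(\mathrm{opt})+\epsilon$ in fully polynomial time. Talwar (2020) and Shen (2025) treat log-concave mixtures, but assume a margin that is large relative to the component covariances and a small constant noise rate. Our exponent is polynomial in $1/\epsilon$, which is unavoidable for statistical query algorithms even for one Gaussian (Diakonikolas et al., 2021).

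Rubinfeld and Vasilyan (2023) introduced learners that certify their output. Gollakota et al. (2023) gave one that accepts a whole family of distributions and certifies error $O(\mathrm{opt})+\epsilon$. Ours certifies $\mathrm{opt}+\epsilon$ for all log-concave mixtures.

Certifiable anti-concentration was introduced by Karmalkar et al. (2019) and Raghavendra and Yau (2020). Ivkov and Kothari (2022) used it for list-decodable covariance estimation. The original certificates rely on rotational invariance. Bakshi et al. (2024) found quasi-polynomial-time certificates for certain product measures and $\ell_p$ balls. Ours applies to every log-concave distribution in polynomial time, although it bounds the mass of a slab by a small power of its width rather than by the width itself.

We borrow several ideas. Weight filtering comes from Diakonikolas et al. (2016). Rounding by a random data point comes from the list-decoding papers above, and combining it with a restriction to bounded moments comes from Ivkov and Kothari. Kothari and Steinhardt (2017) observed that Poincaré inequalities give sums of squares. Conditioning on a Gaussian observation is the stochastic localization of Eldan (2013). Bounding a density by integration by parts follows Nourdin and Viens (2009), and Fathi (2019) used transport Hessians as the kernel in such identities. The deep geometric inputs are stated as Theorems 3 and 4.

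## 2. The error correction problem

Let $d\ge2$. We append a constant coordinate to feature vectors, so that $x\in\{1\}\times\mathbb R^d$. A halfspace is $h_w(x)=\mathrm{sign}\langle w,x\rangle$, with $w\ne0$ and $\mathrm{sign}(0)=1$. For a distribution $\mathcal P$ of pairs $(x,y)$ with $y\in\{\pm1\}$, put
$$\mathrm{err}(h)=\Pr[h(x)\ne y],\qquad \mathrm{opt}=\inf_w\mathrm{err}(h_w).$$
All log-concave distributions below have densities. The letter $C$ denotes absolute constants, which may change from line to line.

**Definition 1 [Regularity].** $\mathcal P$ is *$k$-regular* if its features have a density $f\le f_1+\dots+f_k$, where the $f_i$ are log-concave probability densities.

A mixture of $j$ log-concave distributions is $j$-regular. After conditioning on any event of probability at least $1/j'$, it is $jj'$-regular. For example, one may delete all points near a separating hyperplane.

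**Definition 2 [Error Correction].** The clean data $\mathbf D$ consist of $\ell$ independent examples from $\mathcal P$. An adversary inspects $\mathbf D$ and replaces at most $\eta\ell$ examples, producing $\widehat{\mathbf D}=\{(x_a,y_a)\}_{a\le\ell}$. Given $\widehat{\mathbf D}$, the task is to find a classifier $h$ with small $\mathrm{err}(h)$.

This is the adversary of Bshouty et al. (2002). If $\mathcal P$ is linearly separable, then $\mathrm{opt}=0$ and $\mathrm{err}(h)$ is the fraction of clean labels that $h$ fails to recover.

We count real arithmetic operations. As is customary for sum-of-squares algorithms, we treat a semidefinite program as solvable in time polynomial in its size.

We use two results from convex geometry. The first is the Kannan–Lovász–Simonovits (KLS) inequality, proved in the recent preprints of Bizeul, Klartag and Lehec (2026) and of Balasubramanian and Kasiviswanathan (2026). We state its affine-invariant form.

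**Theorem 3 [KLS Inequality].** *There is an absolute constant $K\ge1$ such that, for every log-concave random vector $Z$ with covariance $A$ and every locally Lipschitz $g$,*
$$\operatorname{Var}g(Z)\le K\,\mathbb E[\nabla g(Z)^\top A\,\nabla g(Z)].$$

**Theorem 4 [Transport Hessians].** *Let $G$ be a standard Gaussian vector. Let $\nabla\Phi$ be the Brenier map, that is, the gradient of a convex function, that sends $G$ to a log-concave distribution $\nu$. The matrix $H=\nabla^2\Phi(G)$ is almost surely positive definite, and the following hold.*

1. *(Caffarelli, 2000.) If $\nu$ has a log-concave density with respect to the standard Gaussian measure, then $\nabla\Phi$ is $1$-Lipschitz. In particular, $H\preceq I$.*
2. *(Klartag and Kolesnikov, 2015.) For every smooth function $F$ on positive definite matrices such that $F(H)$ is integrable,*
$$\operatorname{Var}F(H)\le4\,\mathbb E\,\|H^{1/2}\,\nabla F(H)\,H^{1/2}\|_{\mathrm{HS}}^2 .$$

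Part 2 is their Poincaré inequality for the law of $H$, with respect to the Riemannian metric $\|H^{-1/2}\,dH\,H^{-1/2}\|_{\mathrm{HS}}$.

## 3. The `FrameSDP` algorithm

Fix an even degree $N$. Polynomials are in the indeterminates $w\in\mathbb R^{d+1}$, and conditions on them are imposed whenever the degree is at most $N$. A *frame* is a positive definite $(d+1)\times(d+1)$ matrix.

**Definition 5 [Pseudo-measures and Splits].** For a frame $\Sigma$, let $\mathcal M(\Sigma)$ be the set of linear functionals $L$ on polynomials of degree at most $N$ such that
$$L(g^2)\ge0\quad\text{and}\quad L\big((w^\top\Sigma w-1)g\big)=0\qquad\text{for all }g.$$
Let $\mathcal M_1(\Sigma)$ consist of those with $L(1)=1$. A *split of $L$ at $x$* is a decomposition $L=L^++L^-$ with $L^\pm\in\mathcal M(\Sigma)$ and
$$\pm L^\pm\big(\langle w,x\rangle g^2\big)\ge0\qquad\text{for all }g.$$
Its *value* is $L^+(1)$.

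These are semidefinite constraints. If $L$ is the expectation over a distribution of halfspaces, the probability that $x$ receives the label $+1$ is the value of a split.

Write $t_a=\langle w,x_a\rangle$. For weights $u\in[0,1]^\ell$, write $[g]_u=\frac1\ell\sum_au_ag_a$. The parameters of the algorithm are fixed in Section 3.1.

---

**Algorithm 1 `[FrameSDP]`**

**Input:** corrupted data $\widehat{\mathbf D}$, an integer $k$, and $\epsilon\in(0,1/2]$.

**Output:** a classifier $h$ and a set $U$ of undetermined examples.

*Finding the frames.* Run the following loop $J$ times independently, each time starting from $u\equiv1$. Let $\mathcal F$ be the list of frames returned, together with the identity matrix.

1. Put $\Sigma=\Lambda[xx^\top]_u$. Abandon the run if $\Sigma$ is singular.
2. If some $L\in\mathcal M_1(\Sigma)$ has $[L(t^4)]_u>B$, put $s_b=L(t_b^4)/\max_{a:u_a>0}L(t_a^4)$ and go to step 5.
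3. Look for $L\in\mathcal M_1(\Sigma)$ and functionals $L_1,\dots,L_\ell$ with
$$L_a,\ L-L_a\in\mathcal M(\Sigma),\qquad L_a(t_a^2)\le\rho^2,\qquad \tfrac1\ell\textstyle\sum_au_aL_a(1)\ge\alpha/4 .$$
If there are none, return $\Sigma$.
4. With probability $1/2$, put $s_b=L_b(1)$. Otherwise draw a uniform index $a$ and put $s_b=\min\{1,L_a(t_b^2)\}$. Abandon the run if it has used this step more than $1/\beta$ times.
5. Replace each $u_b$ by $(1-s_b)u_b$ and go to step 1.

*Error correction.*

6. Minimize $\frac1\ell\sum_a|z_a-\mathbf 1[y_a=1]|$ over $z\in[0,1]^\ell$ and $L_\Sigma\in\mathcal M_1(\Sigma)$, $\Sigma\in\mathcal F$. The constraint is that, for all $\Sigma$ and $a$, the functional $L_\Sigma$ has a split at $x_a$ of value $z_a$.
7. Let $\phi_\Sigma(x)$ be the least value of a split of $L_\Sigma$ at $x$, or $1$ if there is no split. Put $\phi=\max_\Sigma\phi_\Sigma$ and $U=\{a:z_a-\phi(x_a)>\epsilon\}$.
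8. Let $h_\theta(x)=1$ if $\phi(x)>\theta$, and $h_\theta(x)=-1$ otherwise. Output $U$ and the classifier $h_\theta$, $\theta\in[0,1)$, with the fewest mistakes on the examples outside $U$.

---

### 3.1 Certified anti-concentration

For a log-concave distribution $\nu$, let $\Sigma_\nu=\mathbb E_\nu xx^\top$ and $\sigma^2(w)=w^\top\Sigma_\nu w$. The next theorem is proved in Appendix B.

**Theorem 6 [Certified Anti-concentration].** *There is an absolute constant $C_0$ with the following property. Let $\nu$ be log-concave, $\kappa\in(0,1/2]$, $\delta_\kappa=\kappa^{C_0}$ and $N\ge\kappa^{-C_0}$. There are sums of squares $\Psi_x(w)$, measurable in $x$ and of degree at most $\kappa^{-C_0}-2$, such that for every frame $\Sigma\succeq\Sigma_\nu$ and every $L\in\mathcal M_1(\Sigma)$:*

- *(a) $\Psi_x+\langle w,x\rangle^2/\delta_\kappa^2-1$ is a sum of squares for every $x$;*
- *(b) $\mathbb E_{x\sim\nu}L(\sigma^2\Psi_x)\le\kappa$;*
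- *(c) the values of any two splits of $L$ at $x$ differ by at most $L(\Psi_x)$;*
- *(d) in coordinates where $\nu$ is isotropic, each coefficient of $\Psi_x$ has second moment at most $\exp(\kappa^{-C_0})$ under $\nu$.*

By (a), $\Psi_x$ is at least $3/4$ on the slab $|\langle w,x\rangle|\le\delta_\kappa/2$. By (b), such a slab carries little mass unless $\nu$ is itself thin in the direction $w$. The important point is that this holds for pseudo-measures, and not only for actual directions.

We now fix the parameters. Put
$$\alpha=\frac\epsilon k,\qquad \Lambda=\frac C{\alpha^3},\qquad B=\frac C\alpha,\qquad p=\frac{\alpha^2}{16},\qquad \beta=\frac{p^2}{16\Lambda^2B},$$
$$\kappa_1=\frac{\alpha\beta p}{96},\qquad \rho^2=\kappa_1\delta_{\kappa_1}^2,\qquad \omega=\frac{\alpha\rho^2}8,\qquad \kappa_2=\frac{\alpha\epsilon\omega}2 .$$
Let $N$ be the least even integer above $\kappa_2^{-C_0}$, and let $J=\lceil(8/p)^{1/\beta}\ln(100/\alpha)\rceil$. Both $N$ and $\log J$ are polynomial in $1/\alpha$. Denote by $\Psi^{(j)}$ the polynomials of Theorem 6 for $\kappa_j$.

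**Lemma 7 [Typical Samples].** *Draw $\ell\ge d^{\alpha^{-C}}$ independent, identically distributed points, each either marked or unmarked. Suppose that $\Pr[x\in E\text{ and }x\text{ is marked}]\le\nu(E)$ for all measurable $E$, where $\nu$ is log-concave. With probability at least $1-\alpha/100$, every set $I$ of marked indices has the following properties.*

1. *If $\frac1\ell\sum_Iu_a\ge\alpha/2$, then $\frac\Lambda\ell\sum_Iu_ax_ax_a^\top\succeq\Sigma_\nu$.*
2. *$\frac1\ell\sum_Ix_ax_a^\top\preceq2\Sigma_\nu$.*
3. *For all $\Sigma\succeq\Sigma_\nu$, $L\in\mathcal M_1(\Sigma)$ and $j\in\{1,2\}$,*
$$\frac1\ell\sum_IL(t_a^4)\le\frac{\alpha B}4,\qquad \frac1\ell\sum_IL(\sigma^2\Psi^{(j)}_{x_a})\le2\kappa_j .$$

*Proof.* Use isotropic coordinates, so that $\sigma^2=|w|^2$. For log-concave $\nu$ we have $\nu\{|\langle w,x\rangle|\le s|w|\}\le Cs$ (Carbery and Wright, 2001). Slabs have VC dimension $O(d)$. Hence, simultaneously for all $w\ne0$, at most $\alpha\ell/4$ marked points have $|t_a|\le\alpha|w|/C$. This gives item 1.

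For $L$ as in item 3, $L((1-|w|^2)g^2)=L(w^\top(\Sigma-\Sigma_\nu)w\,g^2)\ge0$. By induction and Cauchy–Schwarz, $L$ is at most $1$ in absolute value on every monomial. Theorem 3 and rule (R2) of Appendix A give $\mathbb E_\nu L(\langle w,x\rangle^4)\le4K+1$. Theorem 6(b) bounds the other expectations in item 3.

All summands are nonnegative, so these bounds pass to the marked points. By Chebyshev's inequality and Theorem 6(d), the empirical averages of the $d^{O(N)}$ coefficients involved have total error at most $\kappa_2$. This proves item 3 for all $L$ at once. Item 2 follows in the same way. ∎

### 3.2 Importance of the frames

A relaxation can resolve a cloud only if its frame matches the width of that cloud in every direction. We show that the first phase finds such a frame, whatever the other points are.

**Lemma 8 [Finding a Frame].** *Suppose that the input contains a set $I$ of at least $\alpha\ell$ points with the properties in Lemma 7. With probability at least $1-\alpha/100$, some $\Sigma\in\mathcal F$ satisfies*
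$$\Sigma_\nu\preceq\Sigma\preceq\Sigma_\nu/\omega. \tag{1}$$

*Proof.* The *weight* of a set of indices is the sum of $u_a/\ell$ over the set. Call an update *safe* if at most an $\alpha/4$ fraction of the weight that it removes belongs to $I$. The total weight is initially $1$. So after any sequence of safe updates, $I$ has weight at least $3\alpha/4$, and $\Sigma\succeq\Sigma_\nu$ by item 1. We examine the next iteration from such a state.

An update from step 2 is safe by item 3. It also sets a positive weight to zero, so there are at most $\ell$ such updates.

Suppose that step 3 returns $\Sigma$, and take a real vector $w$ with $w^\top\Sigma w=1$. Let $L$ be evaluation at $w$, and let $L_a=\mathbf 1[|t_a|\le\rho]\,L$. Since this is infeasible, the points with $|t_a|\le\rho$ have weight less than $\alpha/4$. Item 2 then gives $2\sigma^2(w)\ge\alpha\rho^2/4$, which proves (1).

It remains to consider step 4. We claim that, with probability at least $p/8$, its update is safe and removes weight at least $\beta$.

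If $\frac1\ell\sum_Iu_aL_a(1)\le p$, the first option works. It removes weight at least $\alpha/4\ge\beta$, of which at most $\alpha^2/16$ lies in $I$.

Otherwise, at least $p\ell/2$ indices $a\in I$ have $L_a(1)\ge p/2$. Multiply Theorem 6(a) by $\sigma^2$ and apply $L_a$. This gives
$$L_a(\sigma^2)\le L(\sigma^2\Psi^{(1)}_{x_a})+L_a(t_a^2)/\delta_{\kappa_1}^2\le L(\sigma^2\Psi^{(1)}_{x_a})+\kappa_1 .$$
By item 3, $\frac1\ell\sum_IL_a(\sigma^2)\le3\kappa_1$. Hence at least $p\ell/4$ indices satisfy both
$$L_a(1)\ge p/2\qquad\text{and}\qquad L_a(\sigma^2)\le12\kappa_1/p .$$

Suppose that the second option draws such an index, and put $g_b=L_a(t_b^2)$. Then $[g]_u=L_a(1)/\Lambda\ge p/(2\Lambda)$. Also $g_b^2\le L_a(1)L_a(t_b^4)\le L(t_b^4)$, so $[g^2]_u\le B$, because step 2 did not apply. With $M=4\Lambda B/p\ge1$, the weight removed is
$$[\min\{1,g\}]_u\ge\frac{[g]_u}M-\frac{[g^2]_u}{M^2}\ge\beta .$$
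By item 2, the weight removed from $I$ is at most $2L_a(\sigma^2)\le24\kappa_1/p=\alpha\beta/4$. This proves the claim.

At most $1/\beta$ such updates can occur. One run therefore returns a frame satisfying (1) with probability at least $(p/8)^{1/\beta}$. The choice of $J$ completes the proof. ∎

This has a consequence outside classification.

**Corollary 9 [List Decoding].** *Let $\alpha\le1/2$. Suppose that $\alpha\ell$ of $\ell\ge d^{\alpha^{-C}}$ points are drawn independently from a log-concave distribution $\nu$, and that the others are chosen adversarially. In time $\mathrm{poly}(\ell)$ one can list $\exp(\alpha^{-C})$ matrices such that, with probability at least $0.9$, one of them satisfies*
$$\Sigma_\nu\preceq\Sigma\preceq\alpha^{-C}\Sigma_\nu .$$
*One can also list equally many affine predictors of the last coordinate from the others, one of which has squared loss under $\nu$ at most $\alpha^{-C}$ times the optimum.*

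*Proof.* Take $k=1$ and $\epsilon=\alpha$. Regard the inliers as a subset of $\ell$ marked samples from $\nu$, and apply Lemmas 7 and 8. For regression, minimize $w^\top\Sigma w$ over vectors $w$ with last coordinate $1$. The true squared loss is $w^\top\Sigma_\nu w$, so (1) gives the claim. ∎

### 3.3 Analysis of error correction

Let $T$ be the set of indices whose feature vectors the adversary has left unchanged. We first bound the error in terms of $|U\cap T|$ for an arbitrary $\mathcal P$. We then bound $|U\cap T|$ for regular $\mathcal P$.

*Training error.* Every halfspace is feasible in step 6. Indeed, let $L_\Sigma$ be evaluation at $w/\sqrt{w^\top\Sigma w}$, and let $z_a=\mathbf 1[h_w(x_a)=1]$. This is why incorrect frames do no harm. Apply Hoeffding's inequality to a nearly optimal $w$. With probability at least $0.99$, the optimum in step 6 is at most $\mathrm{opt}+\eta+\epsilon$.

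For $a\notin U$ we have $0\le z_a-\phi(x_a)\le\epsilon$. For uniform $\theta$, the classifier $h_\theta$ labels $x_a$ positive with probability $\phi(x_a)$. The best threshold therefore makes at most $(\mathrm{opt}+\eta+2\epsilon)\ell$ mistakes on $\widehat{\mathbf D}$ outside $U$. Every other mistake on the clean data occurs at a replaced example or in $U\cap T$. So the error rate of $h$ on $\mathbf D$ is at most
$$\mathrm{opt}+2\eta+2\epsilon+|U\cap T|/\ell . \tag{2}$$

*Generalization.* The classifier is specified by $n=(J+1)d^{O(N)}$ real parameters: the frames, the functionals $L_\Sigma$, and $\theta$. We have $h_\theta(x)=-1$ exactly when every $L_\Sigma$ has a split at $x$ of value at most $\theta$. Write each positive semidefinite matrix as a Gram matrix. The condition is then an existential formula with $\mathrm{poly}(n)$ variables and $\mathrm{poly}(n)$ polynomial conditions of bounded degree.

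Quantifier elimination (Renegar, 1992) turns it into a Boolean combination of $\exp(\mathrm{poly}(n))$ sign conditions of degree $\exp(\mathrm{poly}(n))$. A class defined by $s$ sign conditions of degree $\Delta$ in $n$ parameters has VC dimension $O(n\log(s\Delta))$ (Goldberg and Jerrum, 1995). Our class therefore has VC dimension $\mathrm{poly}(n)$, independently of $\ell$. With probability at least $0.99$, every member has true error within $\epsilon$ of its error rate on $\mathbf D$.

*Few examples are undetermined.* Let $\mathcal P$ be $k$-regular. For the analysis, assign each clean point $x$ to cloud $i$ with probability $f_i(x)/\sum_jf_j(x)$. The points assigned to cloud $i$ have sub-probability density at most $f_i$, so Lemma 7 applies to them. Let $I_i$ consist of their indices in $T$. With probability at least $0.98$, Lemma 7 holds for all clouds, and Lemma 8 succeeds for all clouds with $|I_i|\ge\alpha\ell$.

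Consider such a cloud and its frame $\Sigma$. Both $z_a$ and $\phi_\Sigma(x_a)$ are values of splits of $L_\Sigma$ at $x_a$. By Theorem 6(c) and (1),
$$z_a-\phi(x_a)\le z_a-\phi_\Sigma(x_a)\le L_\Sigma(\Psi^{(2)}_{x_a})\le L_\Sigma(\sigma^2\Psi^{(2)}_{x_a})/\omega .$$
By Lemma 7, the sum over $a\in I_i$ is at most $2\kappa_2\ell/\omega=\alpha\epsilon\ell$. Hence $|U\cap I_i|\le\alpha\ell$. The same bound is trivial when $|I_i|<\alpha\ell$, so $|U\cap T|\le k\alpha\ell=\epsilon\ell$.

Together with (2), this proves the main result.

**Theorem 10 [Error Correction].** *Let $\ell\ge d^{(k/\epsilon)^C}$. The algorithm `FrameSDP` runs in time $\mathrm{poly}(\ell)$. For every $\mathcal P$ and every adversary who replaces at most $\eta\ell$ examples, the following hold with probability at least $0.9$.*

1. *$\mathrm{err}(h)\le\mathrm{opt}+2\eta+3\epsilon+|U\cap T|/\ell$.*
2. *If $\mathcal P$ is $k$-regular, then $|U\cap T|\le\epsilon\ell$, and therefore*
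$$\mathrm{err}(h)\le\mathrm{opt}+2\eta+4\epsilon .$$

The user can observe $|U|$. If only labels are corrupted, then $U\cap T=U$, and regular data pass the test $|U|\le\epsilon\ell$. Passing the test certifies the error bound whether or not the data are regular. For $\eta=0$, this is agnostic learning to optimal error with a certificate.

## 4. Conclusions

Log-concavity alone implies efficiently certifiable anti-concentration. As a result, halfspaces can be learned in polynomial time under adversarial label and attribute noise from any fixed number of log-concave populations, with no assumption on their geometry.

The result has limits. The exponent is a large polynomial in $k/\epsilon$, so the algorithm is not practical, and its output is not itself a halfspace. We do not know whether the exponent must grow with $k$. We also do not determine how much noise can be corrected efficiently when a margin is the only assumption.

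## Appendix A. Polynomial inequalities

Write $w=(w_0,v)$ with $v\in\mathbb R^d$. For polynomials, $f\preceq g$ means that
$$g-f=s_0+(1-|w|^2)s_1$$
for sums of squares $s_0,s_1$. This order is preserved by averaging and by multiplication by polynomials $\succeq0$. If $\Sigma\succeq I$, every $L\in\mathcal M(\Sigma)$ respects it up to degree $N$. We use three rules.

- **(R1)** A univariate polynomial that is nonnegative on $\mathbb R$ is a sum of squares, and remains so after any polynomial substitution. If $g\ge0$ on $[0,1]$ and $0\preceq f\preceq1$, then $g(f)\succeq0$, by the Markov–Lukács theorem.
- **(R2)** Let $Q$ be a nonnegative quadratic form on a vector space of random variables or functions. If $f(w)$ is a polynomial with coefficients in that space, then $Q(f(w))$ is a sum of squares. Indeed, it is a positive semidefinite form in the monomials of $w$. In particular, every Poincaré inequality holds in the order $\preceq$.
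- **(R3)** For random polynomials, $(\mathbb Efg)^2\preceq\mathbb Ef^2\,\mathbb Eg^2$, by Lagrange's identity.

In every use below, the degree of the certificate is at most a constant times the degrees of the polynomials involved.

**Lemma 11 [Small Values Are Rare].** *Let $K'=8K^2$ and $c=1/(4\sqrt{K'})$. For each $\theta\in(0,1/2]$ there is a polynomial $F_\theta$ of degree $O(\theta^{-2})$ such that*
$$0\le F_\theta(s)\le32\quad\text{and}\quad F_\theta(s)+s/\theta\ge1\qquad\text{on }[0,1],$$
*with the following property. Let $\Gamma$ be a random polynomial with $0\preceq\Gamma\preceq1$. Suppose that, for all univariate polynomials $g$,*
$$\operatorname{Var}g(\Gamma)\preceq K'\,\mathbb E[\Gamma^2g'(\Gamma)^2]. \tag{3}$$
*Then $\mathbb E\Gamma\cdot\mathbb EF_\theta(\Gamma)\preceq C\theta^c$.*

*Proof.* The Taylor series of $(s+\theta)^{\pm c/2}$ at $s=1$ have radius of convergence $1+\theta$. Truncate them after $O(\theta^{-2})$ terms, so that values and first derivatives on $[0,1]$ have error at most $c\theta/8$. The resulting polynomials $g_\pm$ satisfy
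$$\tfrac12\le\frac{g_\pm(s)}{(s+\theta)^{\pm c/2}}\le2\quad\text{and}\quad|sg_\pm'(s)|\le c\,g_\pm(s)\qquad\text{on }[0,1].$$

We now evaluate $g_\pm$ at $\Gamma$ and put $M_\pm=\mathbb Eg_\pm^2$. By (3) and (R1), $\operatorname{Var}g_\pm\preceq M_\pm/16$. Hence $(\mathbb Eg_\pm)^2\succeq\frac{15}{16}M_\pm$. Since $0\preceq g_+g_-\preceq4$, rule (R3) gives
$$\left(\tfrac{15}{16}\right)^2M_+M_-\preceq(\mathbb Eg_+\,\mathbb Eg_-)^2\preceq2(\mathbb Eg_+g_-)^2+2\operatorname{Cov}(g_+,g_-)^2\preceq32+\tfrac1{128}M_+M_- .$$
Thus $M_+M_-\preceq40$. Since $g_+(s)^2\ge s/4$ on $[0,1]$, we get $\mathbb E\Gamma\cdot M_-\preceq160$.

Take $F_\theta=4(2\theta)^cg_-^2$. It lies in $[0,32]$ on $[0,1]$ and is at least $1$ on $[0,\theta]$. ∎

**Lemma 12 [Approximation under Gaussian Moments].** *Let $S\ge1$ and $\delta,\tau\in(0,1)$. There are $R\ge1$ and an even integer $j\le CS/(\delta\tau)^2$ such that $e(s)=\tau+(s/R)^j$ has the following properties.*

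1. *Every $(2/\delta)$-Lipschitz function $f:\mathbb R\to[0,1]$ has a polynomial $\tilde f$ of degree at most $j$ with $|\tilde f-f|\le e$ on $\mathbb R$.*
2. *If a probability measure $\mu$ satisfies $\int s^{2n}d\mu\le(16Sn)^n$ for $n=4j$, then $\|e\|_{L^8(\mu)}\le2\tau$.*

*Proof.* By Jackson's theorem, an even degree $j$ of order $R/(\delta\tau)$ gives error at most $\tau$ on $[-4R,4R]$. Outside this interval, Chebyshev's growth bound gives $|\tilde f(s)|\le2(|s|/2R)^j$. There $|\tilde f-f|\le(s/R)^j$, which proves item 1.

Take $R$ to be a sufficiently large multiple of $S/(\delta\tau)$, so that $R^2\ge256Sj$. Then
$$\|(s/R)^j\|_{L^8(\mu)}\le(64Sj/R^2)^{j/2}\le2^{-j}\le\tau .\qquad∎$$

## Appendix B. Proof of certified anti-concentration

The statement of Theorem 6 is invariant under affine changes of the features. We may therefore take $x=(1,Z)$ with $Z$ isotropic and log-concave. Then $\sigma^2=|w|^2$, and
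$$t=\langle w,x\rangle=w_0+\langle v,Z\rangle .$$
Choose the following parameters in order, with $c$ from Lemma 11 and $C$ sufficiently large:
$$\kappa_0=\frac{\kappa^2}C,\quad \theta_1^c=\kappa_0^2,\quad \theta_2^c=\theta_1\kappa_0^2,\quad \delta=\kappa_0\theta_2,\quad S=\frac K{\kappa_0^2\delta^2},\quad \tau=\frac{\kappa_0\delta^2}{CS}.$$
Each lies between two fixed powers of $\kappa$, so all degrees below are polynomial in $1/\kappa$. Fix $\Sigma\succeq I$ and $L\in\mathcal M_1(\Sigma)$. The polynomials that we construct do not depend on $L$.

### B.1 Removing the exponential tails

Let $G_1,G_2$ be standard Gaussian vectors, independent of each other and of $Z$. Define two observations
$$Y=Z+G_1,\qquad Y_0=Y+\sqrt{S-1}\,G_2=Z+\sqrt S\,G_0 ,$$
where $G_0$ is again standard Gaussian and independent of $Z$. Put
$$\bar Z=\mathbb E[Z\mid Y_0],\qquad m=\langle v,\bar Z\rangle,\qquad \xi=t-m .$$
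We show that $m$ is small and that $\xi$ has Gaussian-type moments.

The first claim is a strong data processing inequality, in the spirit of Klartag and Ordentlich (2025). For real $v$, put $g(z)=\mathbb E[m\mid Z=z]$. Then $\nabla g(z)=\mathbb E[G_0m\mid Z=z]/\sqrt S$, so $\mathbb E|\nabla g|^2\le\mathbb Em^2/S$ by Bessel's inequality. Theorem 3 gives
$$\mathbb Em^2=\operatorname{Cov}(\langle v,Z\rangle,g(Z))\le|v|\sqrt{K\,\mathbb Em^2/S}.$$
Thus $\mathbb Em^2\le K|v|^2/S$. This is an inequality between quadratic forms, so
$$\mathbb Em^2\preceq\kappa_0^2\delta^2 . \tag{4}$$

For the second claim, take the conditional expectation of $Y_0=Z+\sqrt SG_0$ given $Y_0$. This yields
$$Z-\bar Z=\sqrt S\,\big(\mathbb E[G_0\mid Y_0]-G_0\big).$$
The function $b\mapsto L(\langle w,b\rangle^{2n})$ has a positive semidefinite Hessian, so its $2n$-th root is a seminorm on $\mathbb R^{d+1}$. Also $\mathbb E\langle v,G_0\rangle^{2n}=(2n-1)!!\,|v|^{2n}\preceq(2n)^n$. The inequalities of Jensen and Minkowski give
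$$L(\mathbb E\xi^{2n})\le\big(1+2\sqrt{2Sn}\big)^{2n}\le(16Sn)^n .$$

The numbers $L(\mathbb E\xi^n)$, $n\le N$, form a positive semidefinite Hankel matrix. Hence some probability measure $\mu$ on $\mathbb R$ has these moments for all $n<N$ (Curto and Fialkow, 1991). Write $\|\cdot\|_n$ for the norm of $L^n(\mu)$. With $e$ from Lemma 12, we have $\|s\|_4\le6\sqrt S$ and $\|e\|_8\le2\tau$.

Define two piecewise linear functions with values in $[0,1]$.

- $f_0$ equals $1$ on $[-\delta,\delta]$ and $0$ outside $[-2\delta,2\delta]$.
- $f_1$ equals $1$ on $(-\infty,-\delta]$ and $0$ on $[-\delta/2,\infty)$.

Using Lemma 12, define the polynomials
$$q=\tilde f_0+e,\qquad r=\tilde f_1,\qquad P(s)=\int_0^sq^2,\qquad e_1=2e+e^2,\qquad e_2=(2+s^2/\delta^2)\,e_1 .$$
On all of $\mathbb R$ they satisfy
$$f_0\le q\le f_0+2e,\qquad |r^2-f_1^2|\le e_1,\qquad |P|\le4\delta+8|s|e^2 .$$
Hölder's inequality and the choice of $\tau$ give
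$$\|q\|_4,\ \|r(\pm s)\|_4\le2,\qquad \|P\|_2\le5\delta,\qquad \|sq\|_2\le3\delta,\qquad \|e_2\|_1\le\kappa_0 . \tag{5}$$

### B.2 The posterior variance is rarely small

Let $\nu_y$ be the law of $Z$ given $Y=y$. Its density is that of $Z$ multiplied by $\exp(\langle y,z\rangle-|z|^2/2)$ and normalized. It is log-concave with respect to the standard Gaussian measure, so its covariance satisfies $A(y)\preceq I$, by the Brascamp–Lieb inequality. A subscript $y$ denotes expectation under $\nu_y$. Differentiation gives $\nabla_y\mathbb E_yg=\operatorname{Cov}_y(g,Z)$.

Put $V(y)=v^\top A(y)v$ and $\zeta=\langle v,Z-\mathbb E_yZ\rangle$. Then $0\preceq V\preceq1$, and
$$|\nabla_yV|^2=|\operatorname{Cov}_y(\zeta^2,Z)|^2\preceq\operatorname{Var}_y(\zeta^2)\preceq4KV^2 .$$
The first inequality is (R2) applied to $|\operatorname{Cov}_y(g,Z)|^2\le\operatorname{Var}_yg$, which holds because $A(y)\preceq I$. The second is (R2) applied to Theorem 3 for $\nu_y$.

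The vector $Y$ is log-concave with covariance $2I$. By Theorem 3 and (R2), the random polynomial $V(Y)$ therefore satisfies (3). Theorem 3 also gives, as an inequality between quadratic forms,
$$|v|^2=\mathbb EV+\operatorname{Var}\langle v,\mathbb E_YZ\rangle\le\mathbb EV+2K\,\mathbb E|A(Y)v|^2\le(1+2K)\,\mathbb EV .$$
Lemma 11 now yields
$$|v|^2\,\mathbb EF_{\theta_1}(V)\preceq C\kappa_0^2 . \tag{6}$$

### B.3 Transport and integration by parts

Fix $Y=y$ and $Y_0=y_0$. Then $m$ is a fixed linear form, and the conditional law of $Z$ is still $\nu_y$. Write $Z=\nabla\Phi(G)$ as in Theorem 4, and put $\Gamma=v^\top Hv$.

By part 1 of that theorem, $0\preceq\Gamma\preceq1$. The Gaussian Poincaré inequality gives
$$V(y)\preceq\mathbb E|Hv|^2\preceq\mathbb E\Gamma .$$
Since $\|H^{1/2}vv^\top H^{1/2}\|_{\mathrm{HS}}^2=\Gamma^2$, part 2 and (R2) show that $\Gamma$ satisfies (3). Put $\bar F=\mathbb EF_{\theta_2}(\Gamma)$. Lemma 11 gives $V\bar F\preceq C\theta_2^c$, and hence
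$$\bar F\preceq\big(F_{\theta_1}(V)+V/\theta_1\big)\bar F\preceq32F_{\theta_1}(V)+C\kappa_0^2 . \tag{7}$$

As a function of $G$, the variable $\xi$ is Lipschitz, and its derivative in the direction $v$ is $\Gamma$. Gaussian integration by parts gives an identity of polynomials in $w$:
$$\mathbb E[\Gamma q(\xi)^2]=\mathbb E[\langle v,G\rangle P(\xi)] .$$
The right side is $\preceq\delta+\mathbb EP(\xi)^2/\delta$. Moreover, by (R1),
$$q(\xi)^2\preceq q(\xi)^2F_{\theta_2}(\Gamma)+\frac{\Gamma q(\xi)^2}{\theta_2}\preceq\kappa_0q(\xi)^4+\frac{32}{\kappa_0}F_{\theta_2}(\Gamma)+\frac{\Gamma q(\xi)^2}{\theta_2}.$$
Take expectations and use (7):
$$\mathbb E_yq(\xi)^2\preceq\kappa_0\mathbb E_yq(\xi)^4+\frac C{\kappa_0}F_{\theta_1}(V(y))+C\kappa_0+\frac{\mathbb E_yP(\xi)^2}{\delta\theta_2}.$$

The transport map no longer appears in this inequality. Multiply it by $|v|^2$, average over $(Y,Y_0)$, and apply $L$. By (5), (6) and $\delta=\kappa_0\theta_2$,
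$$Q:=L\big(|v|^2\,\mathbb Eq(\xi)^2\big)\le C\kappa_0 .$$

Cauchy–Schwarz for $L$ and (R3) give $L(|v|^2\mathbb Eq(\xi))\le\sqrt Q$. To include the offset $w_0$, write $w_0=\xi-\zeta_0$, where $\zeta_0=\langle v,Z-\bar Z\rangle$ satisfies $\mathbb E\zeta_0^2\preceq|v|^2$. The same two inequalities give
$$L\big(w_0^2\,\mathbb Eq(\xi)\big)=L\big(w_0\,\mathbb E[\xi q(\xi)]\big)-L\big(w_0\,\mathbb E[\zeta_0q(\xi)]\big)\le\|sq\|_2+\sqrt Q .$$
Therefore
$$L\big(\sigma^2\,\mathbb Eq(\xi)\big)\le C\sqrt{\kappa_0}. \tag{8}$$

### B.4 The certificate

From now on $q,e_1,e_2$ are evaluated at $\xi$, and $r_\pm=r(\pm\xi)$. Define
$$\Psi=2q+5e_2+\kappa_0(r_+^4+r_-^4)+\frac{2m^2}{\kappa_0\delta^2},$$
and let $\Psi_x$ be its average over $G_0$ with $x=(1,Z)$ fixed. This average is finite because $\bar Z$ is a $1$-Lipschitz function of $Y_0$. By (R1), $\Psi$ and $\Psi_x$ are sums of squares. It suffices to prove (a) and (c) for each value of $\bar Z$, since both are preserved by averaging.

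**Property (a).** By (R1), $q+\xi^2/\delta^2-1$ is a sum of squares. So is $2t^2+2m^2-\xi^2$. Hence (a) holds whenever $\delta_\kappa\le\delta/\sqrt2$.

**Property (b).** By (4), (5) and (8), $L(\sigma^2\mathbb E\Psi)\le C\sqrt{\kappa_0}\le\kappa$.

**Property (c).** Let $(L^+,L^-)$ and $(\tilde L^+,\tilde L^-)$ be splits of $L$ at $x$. On $\mathbb R$ we have $f_1^2\le-2sf_1^2/\delta$, and hence
$$r(s)^2\le-2s\,r(s)^2/\delta+e_2(s).$$
Substitute $s=\xi=t-m$ and use $L^+(t\,r_+^2)\ge0$. This gives
$$L^+(r_+^2)\le L^+\Big(\frac{2m\,r_+^2}\delta+e_2\Big)\le L\Big(\frac{m^2}{\kappa_0\delta^2}+\kappa_0r_+^4+e_2\Big).$$
Since $e_2$ is even, substituting $s=-\xi$ gives the same bound for $\tilde L^-(r_-^2)$, with $r_-$ in place of $r_+$.

The following univariate inequalities also hold on all of $\mathbb R$:
$$1\le r_+^2+r_-^2+q+2e_1,\qquad r_+^2+r_-^2\le1+2e_1 .$$
The first gives
$$L^+(1)\le L^+(r_+^2)+L(r_-^2+q+2e_1),\qquad \tilde L^-(1)\le\tilde L^-(r_-^2)+L(r_+^2+q+2e_1).$$
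Add these two bounds. Using the second univariate inequality and $2e_1\le e_2$, we obtain $L^+(1)+\tilde L^-(1)\le1+L(\Psi)$. This says that $L^+(1)-\tilde L^+(1)\le L(\Psi)$. Exchanging the two splits proves (c).

**Property (d).** The polynomials $q,r,e$ have degree at most $j$ and are bounded by an absolute constant on $[-1,1]$. Their coefficients are therefore at most $C^j$. Each coordinate of $Z$ has $n$-th absolute moment at most $(Cn)^n$, by log-concavity. The same holds for $\bar Z$, by Jensen's inequality. Expanding in monomials of $w$ and applying Hölder's inequality bounds the second moment of each coefficient by $\exp(\mathrm{poly}(1/\kappa))$.

Taking $C_0$ sufficiently large completes the proof of Theorem 6. ∎
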